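# A short proof that a planted partition can be recovered in linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bollobás and Scott showed that a planted $k$-partition of a random graph with $n$ vertices and $m$ edges can be recovered with high probability in time $O(km+n)$, even if the classes have different sizes. We give a short proof of their theorem, using a simpler algorithm. We assume that there are $k\ge2$ classes, each of size at least $cn$, where $c\ge 1/\log n$, and that the edge probabilities $p\ne r$ within and between classes satisfy $(r-p)^2\ge 10^6\max\{p,r\}\log n/(c^4n)$. These conditions follow from theirs. The algorithm is given only the graph and the sign of $r-p$, and fails with probability $O(n^{-9})$.

## 1 Introduction

Max Cut is NP-hard [11], but a large cut that has been planted in a random graph can often be found quickly. Fix a partition $V=V_1\cup\dots\cup V_k$ of a set of $n$ vertices, and join pairs of vertices independently, with probability $p$ if they lie in the same class and with probability $r$ otherwise. The problem is to recover the classes from the resulting graph $G$. The case $r>p$ corresponds to Max $k$-Cut, and the case $r<p$ to Min Bisection and its relatives.

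For two equal classes, Boppana [4] and Feige and Kilian [9] gave polynomial-time algorithms that work when $p-r$ is a large multiple of $\sqrt{p\log n/n}$. Condon and Karp [8] achieved linear time for a fixed number of equal classes, with $p-r\ge n^{-1/2+\epsilon}$. Bollobás and Scott [3] combined the advantages of these results. They allow classes of different sizes, each at least $cn$, and recover the partition in time $O(ke(G)+n)$, with failure probability $O(n^{-4})$, provided that

$$p(1-p)\ge\frac{8000\log n}{c^2n},\qquad r-p\ge\frac{40000}{c^3}\sqrt{\frac{p\log n}{n}},\qquad c\ge 200(\log n)^{-1/8}.\tag{1}$$

Several other approaches are known. The spectral algorithms of McSherry [12] and Vu [14] apply to more general models, but they rest on bounds for the norm of a random matrix and are not shown to run in linear time. The algorithms of Abbe and Sandon [1] and, for two classes, of Wang, Zhou and So [15] take nearly linear time. Feldman, Perkins and Vempala [10] obtain linear time and success probability $1-o(1)$ for two equal classes with $p/r$ fixed, by a four-phase analysis of a subsampled power iteration. Cohen-Addad, Mallmann-Trenn and Saulpic [7] give a linear-time algorithm for two classes in a directed model. As described in [6], it uses the same Euler circuit scheme as [3] and succeeds with constant probability. We know of no proof other than the original one that gives the theorem of [3] in full.

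In this paper we give such a proof. We obtain the guarantees of Theorems 1, 3 and 4 of [3], under weaker hypotheses, for a different algorithm. We do not reanalyse the algorithms of [3], or treat the variants for matrices and hypergraphs stated there. The only results that we quote are the inequalities of Bernstein and Azuma.

From [3] we take the plan of passing a colouring through a sequence of vertex sets so that its bias grows, and the union bound that justifies the recursion. Comparing vertices in pairs, and cutting a sorted list of neighbour counts at a gap, go back to Condon and Karp [8]. Using a single vertex to break symmetry is also a familiar idea (see, for instance, Mossel, Neeman and Sly [13]). Three things make the argument short.

- We start from one coloured vertex and leave ties uncoloured. Every step then succeeds with very high probability, so a plain induction replaces the analysis of successful and unsuccessful runs in [3]. Each set is used only once.
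- A single inequality, Lemma 3, gives the bias of a majority vote at every scale. It replaces the Berry–Esseen theorem, the unimodality estimates and the division into three cases in [3].
- We need only two classes to acquire very different biases. A cut at a gap then splits no class, so the look-ahead and backtracking in [3] are unnecessary.

Section 2 contains the algorithm and the theorems, Section 3 the inequalities we need, and Section 4 the main proof. Logarithms are natural, $n$ is sufficiently large, and implied constants are absolute. Graphs are given by adjacency lists, and operations on integers of $O(\log n)$ bits, including random choices, take unit time.

## 2 The algorithm

A *colouring* is a function $x:V\to\{-1,0,1\}$, and vertices with $x(v)=0$ are *uncoloured*. The *score* of a vertex $v$ is
$$\lambda(v,x)=\sum_{w\in\Gamma(v)}x(w),$$
where $\Gamma(v)$ is the neighbourhood of $v$. The expected score of an uncoloured vertex depends only on its class. Given a colouring, we therefore take new vertices in pairs, and in each pair give colour $1$ to the vertex with the higher score and colour $-1$ to the other. This produces a colouring that distinguishes the classes better than the old one did. After about $\log n$ rounds, the scores are accurate enough to separate some of the classes from the rest.

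Let $L=\lceil\log n\rceil$, and let $\tau=11\sqrt{d^*\log n}$, where $d^*$ is the maximum degree of $G$.

**Algorithm S (Split).**

**Input:** *A graph $G$, and a set $U$ of $u$ vertices listed in random order.*
**Output:** *A bipartition of $U$, or a report that $U$ is a class.*

**Step 0.** Set aside the first vertex $w_0$ of the list. Divide the vertices that follow into blocks $S_1,\dots,S_L$, where $S_t$ consists of $s_t$ pairs of consecutive vertices, with
$$s_1=s_L=\lceil u/10\rceil,\qquad s_2=\dots=s_{L-1}=\lceil u/(10L)\rceil .$$
Let $W$ be the set of vertices left over. (If $U$ is too small to leave any, report that $U$ is a class.)

**Step 1.** Let $x_0$ be the indicator function of $w_0$. For $t=1,\dots,L$, let $x_t$ vanish outside $S_t$, and for each pair $\{v,v'\}$ of $S_t$ put
$$x_t(v)=-x_t(v')=\operatorname{sgn}\bigl(\lambda(v,x_{t-1})-\lambda(v',x_{t-1})\bigr),$$
where $\operatorname{sgn}0=0$.

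**Step 2.** Sort the vertices of $W$ by their scores $\lambda(v,x_L)$. If no two consecutive scores differ by more than $\tau$, report that $U$ is a class and stop. Otherwise, cut the list at such a gap to obtain $W=W_1\cup W_2$.

**Step 3.** Assign each $v\in U\setminus W$ to the side $j$ for which $|\Gamma(v)\cap W_j|/|W_j|$ is smaller if $r>p$, or larger if $r<p$. Output the resulting bipartition.

Write $\Delta=|r-p|$ and $q=\max\{p,r\}$. We shall assume that $k\ge2$, that $\Delta>0$, and that

$$\min_i|V_i|\ge cn,\qquad c\ge\frac1{\log n},\qquad \frac{\Delta^2}{q}\ge\frac{10^6\log n}{c^4n}.\tag{2}$$

In particular $c\le1/2$ and $2^k\le 2^{\log n}\le n$. The inequalities in (2) follow from (1). Indeed, (1) gives $\Delta\ge 40000\sqrt{8000}\,\log n/(c^4n)$, and so
$$\frac{\Delta^2}{q}\ge\min\Bigl\{\frac{\Delta^2}{2p},\frac\Delta2\Bigr\}\ge\frac{10^6\log n}{c^4n}.$$
The same holds with $p$ and $r$ exchanged.

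**Theorem 1.** *Let $G$ be a random graph with $k\ge2$ planted classes and $p\neq r$, satisfying (2). Let $U$ be a fixed nonempty union of classes, ordered uniformly at random and independently of $G$. Then Algorithm S runs in time $O(e(G)+n)$, and with probability $1-O(n^{-10})$ it does the following. If $U$ is a class, it reports this. Otherwise, it divides $U$ into two nonempty unions of classes.*

The case $U=V$ gives the guarantees of Theorem 1, Corollary 2 and Theorem 3 of [3]. To find all the classes, we recurse.

**Algorithm P (Partition).**

**Input:** *A graph $G$.*
**Output:** *A partition of $V$.*

**Step 0.** Order $V$ uniformly at random, and give every subset the induced order.

**Step 1.** Apply Algorithm S to $V$. Whenever it returns a bipartition, apply it to both parts. Output the sets reported to be classes.

**Theorem 2.** *Let $G$ be a random graph with $k\ge2$ planted classes and $p\ne r$, satisfying (2). Then with probability $1-O(n^{-9})$, Algorithm P finds the planted partition in time $O(ke(G)+n)$.*

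*Proof.* There are at most $2^k\le n$ unions of classes, and the order induced on each is uniform. So with probability $1-O(n^{-9})$ the conclusion of Theorem 1 holds for all of them at once, and also $e(G)\ge n$, by Claim 1 below. Algorithm P then finds the classes with $2k-1$ calls to Algorithm S, each taking time $O(e(G))$. ∎

## 3 Lemmas

We use Bernstein's inequality in the following form (see [5]). If $Z$ is a sum of independent random variables, each within $K$ of its mean, and $\operatorname{var}Z\le\sigma^2$, then for $a>0$

$$\mathbb P(Z\ge\mathbb EZ+a),\ \ \mathbb P(Z\le\mathbb EZ-a)\ \le\ \exp\Bigl(-\frac{a^2}{2\sigma^2+2Ka/3}\Bigr).\tag{3}$$

Now let $F$ be a function of a uniformly random ordering of $u$ objects, and suppose that exchanging two objects changes $F$ by at most $2$. Exposing the ordering one place at a time gives a martingale with differences at most $2$. So Azuma's inequality (see [2]) gives, for $a>0$,

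$$\mathbb P(F\le\mathbb EF-a)\le\exp(-a^2/8u).\tag{4}$$

The next lemma controls the comparison of two scores. The matching of summands at the start of its proof is as in [3]. The rest combines a reflection argument with Hölder's inequality.

**Lemma 3.** *Let $X$ and $X'$ be independent, each a sum of $N$ independent Bernoulli variables with parameters in $\{p,r\}$. If $Y=X-X'$ has mean $m\ge0$, then*
$$\mathbb E\operatorname{sgn}Y\ge\frac{m}{\sqrt{1+6qN+m^2}}.$$

*Proof.* Match the summands of $X$ with those of $X'$, using equal parameters as often as possible. This expresses $Y$ as a sum of $N$ independent steps with values in $\{-1,0,1\}$. Of these, $m/\Delta$ are *biased*, being the difference of Bernoulli variables with parameters $q$ and $q-\Delta$. The others are symmetric.

Put $g(z)=\mathbb P(Y=z)-\mathbb P(Y=-z)$. We claim that $g(z)\ge0$ for all integers $z\ge0$. Suppose first that all the steps are biased. A biased step is more likely to be $1$ than $-1$, so negating a sequence of steps with sum $z\geq 0$ cannot increase its probability, and the claim follows. Now add the symmetric steps one at a time. A step that takes each of the values $\pm1$ with probability $\theta\le 1/2$ replaces $g(z)$ by
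$$\theta g(z-1)+(1-2\theta)g(z)+\theta g(z+1).$$
This is nonnegative for $z\ge1$, and $g(0)$ is always $0$, so the claim is preserved.

Since $g\ge0$, we have $\mathbb E\operatorname{sgn}Y\ge 0$, and Hölder's inequality gives
$$m^3=\Bigl(\sum_{z>0}zg(z)\Bigr)^3\le\Bigl(\sum_{z>0}g(z)\Bigr)^2\sum_{z>0}z^3g(z)=(\mathbb E\operatorname{sgn}Y)^2\,\mathbb EY^3 .$$
Third central moments add over independent summands. That of a Bernoulli variable with parameter $t$ is $t(1-t)(1-2t)$, which has derivative $1-6t(1-t)\le1$. So each biased step contributes at most $\Delta$, and $\mathbb E(Y-m)^3\le m$. As $\operatorname{var}Y\le2qN$,
$$\mathbb EY^3=\mathbb E(Y-m)^3+3m\operatorname{var}Y+m^3\le m(1+6qN+m^2),$$
and the lemma follows. ∎

## 4 Proof of Theorem 1

We first fix some notation and state three claims. We deduce the theorem from them, and then prove the claims.

Let $d\le qn$ be the largest expected degree in $G$, and put $D=5\sqrt{d\log n}$. By (2),

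$$\Delta c^2n\ge1000\sqrt{qn\log n}\ge200D.\tag{5}$$

Every vertex lies in at least $cn-1$ pairs that are edges with probability $q$, and $q\ge\Delta^2/q$. So (2) gives $d\ge q(cn-1)\ge10^6\log n$, and hence $D\le d/200$. Every score has variance at most $d$. Thus (3) shows that, for any fixed colouring $x$ and vertex $v$,

$$\mathbb P\bigl(|\lambda(v,x)-\mathbb E\lambda(v,x)|\ge D\bigr)\le2n^{-12}.\tag{6}$$

**Claim 1.** *With probability $1-O(n^{-11})$ we have $2D<\tau<3D$ and $e(G)\ge n$.*

From now on, the indices $h,i,j$ range over the classes contained in $U$. There are at most $u/(cn)$ of these. Put $\pi_i=|V_i|/u$, so that $\pi_i\ge c$. As $u\ge n/\log n$, Step 0 leaves $|W|\ge u/3$.

Call the ordering of $U$ *fair* if the following two conditions hold.

- For all $t$ and all $i\ne j$, at least $s_t\pi_i\pi_j$ pairs of $S_t$ meet both $V_i$ and $V_j$.
- For all $i$, we have $|V_i\cap W|\ge\pi_i|W|/2$.

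**Claim 2.** *The ordering is fair with probability $1-O(n^{-10})$.*

For a colouring $x$ that vanishes outside $U$, let $N(x)$ be the number of coloured vertices, and define
$$\mu_i(x)=\sum_{v\in V_i}x(v),\qquad M(x)=\max_i\mu_i(x)-\min_i\mu_i(x).$$
Note that $M(x)\le N(x)$. With $x$ fixed, an uncoloured vertex of $V_i$ has expected score
$$b_i(x)=r\sum_{v}x(v)+(p-r)\mu_i(x),$$
so the largest and smallest of the $b_i(x)$ differ by $\Delta M(x)$. We compare this difference with the typical fluctuation of a score by defining the *strength* of $x$ to be
$$\gamma(x)=\min\Bigl\{1,\frac{\Delta M(x)}{\sqrt{qN(x)}}\Bigr\},$$
with $\gamma(0)=0$. Put $\gamma_0=\Delta/\sqrt q\le1$.

The last claim describes one round of Step 1.

**Claim 3.** *Fix a fair ordering and $1\le t\le L$, and condition on all edges and non-edges inside $\{w_0\}\cup S_1\cup\dots\cup S_{t-1}$. Write $s=s_t$ and $\gamma=\gamma(x_{t-1})$, and suppose that $c^2s\gamma^2\ge10^5\log n$. Then with probability at least $1-n^{-20}$,*
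$$\gamma(x_t)\ge\min\Bigl\{1,\ \frac{c\gamma_0\sqrt s}{12}\,\gamma\Bigr\},$$
*and moreover $M(x_t)\ge cs/4$ if $\gamma=1$.*

*Proof of Theorem 1.* Each adjacency list is scanned a bounded number of times, and the scores are integers in $[-n,n]$, which can be sorted in time $O(n)$. This gives the running time.

By Claim 2 we may fix a fair ordering. The colouring $x_L$ depends only on edges inside $U\setminus W$. So by Claim 1 and (6), with probability $1-O(n^{-10})$ all of the following hold.

(a) $2D<\tau<3D$.

(b) For each $i$, every $v\in V_i\cap W$ has score $\lambda(v,x_L)$ within $D$ of $b_i(x_L)$.

(c) For every union of classes $A$ and every $v\in U\setminus W$, the number $|\Gamma(v)\cap A\cap W|$ is within $D$ of its mean.

For (c) we have used a union bound over at most $2^kn\le n^2$ choices.

By (a) and (b), a gap of length more than $\tau$ never separates two vertices of the same class. In particular, the algorithm is correct if $U$ is a class. We may therefore suppose that $U$ contains at least two classes. Then $u\ge2cn$, and (2) gives

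$$c^2\gamma_0^2u/10\ge4\cdot10^5\log n.\tag{7}$$

We show by induction that, apart from an event of probability at most $n^{-20}$ in each round,

$$\gamma(x_t)\ge\min\{1,\,2^{t-1}\sqrt L\,\gamma_0\}\qquad(1\le t\le L).\tag{8}$$

We have $M(x_0)=N(x_0)=1$, so $\gamma(x_0)=\gamma_0$. By (7), Claim 3 applies with $t=1$, and $c\gamma_0\sqrt{s_1}/12\ge\sqrt L$. This proves (8) for $t=1$. If $t\ge2$ and (8) holds for $t-1$, then, since $s_t\ge u/(10L)$,
$$c^2s_t\gamma(x_{t-1})^2\ge\min\Bigl\{\frac{c^2u}{10L},\frac{c^2\gamma_0^2u}{10}\Bigr\}\ge10^5\log n .$$
So Claim 3 applies again. By (7) we have $c\gamma_0\sqrt{s_t}/12\ge2$, which gives (8) for $t$.

Now $\gamma_0\ge n^{-1/2}$ by (7), and $2^{L-2}\ge n^{1/2}$. Hence $\gamma(x_{L-1})=1$, and the application of Claim 3 in the last round also gives $M(x_L)\ge cu/40$.

Consider Step 2. There are at most $u/(cn)$ numbers $b_i(x_L)$, and they span an interval of length at least $\Delta cu/40$. So two consecutive ones differ by at least $\Delta c^2n/40$, which is at least $5D$ by (5). Every class in $U$ meets $W$, so by (a) and (b) the sorted scores have a gap of length at least $3D>\tau$. Thus Step 2 produces nonempty sets $W_1$ and $W_2$, each the intersection of $W$ with a union of classes. By fairness, both have size at least $cn/6$.

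Finally, consider Step 3. Let $v\in V_i\setminus W$, and suppose that $V_i\cap W\subset W_1$, say. By (c), the densities $|\Gamma(v)\cap W_1|/|W_1|$ and $|\Gamma(v)\cap W_2|/|W_2|$ are within $6D/(cn)$ of
$$r+(p-r)\frac{|V_i\cap W|}{|W_1|}\qquad\text{and}\qquad r$$
respectively. By fairness these two numbers differ by at least $\Delta c/2$, whereas $12D/(cn)<\Delta c/2$ by (5). So $v$ is assigned to $W_1$, as required. ∎

It remains to prove the claims.

*Proof of Claim 1.* Apply (6) with $x\equiv1$. With probability $1-O(n^{-11})$, every degree is within $D$ of its mean. Then $|d^*-d|\le D\le d/200$, which gives the bounds on $\tau$. By (5) we have $D\le qcn/400$, so every degree is at least $q(cn-1)-D\ge2$, and $e(G)\ge n$. ∎

*Proof of Claim 2.* For $i\ne j$, the number of pairs of $S_t$ meeting $V_i$ and $V_j$ has mean at least $2s_t\pi_i\pi_j$. Also $|V_i\cap W|$ has mean $\pi_i|W|$. All these means are $\Omega(n/(\log n)^4)$, and exchanging two vertices changes each count by at most $2$. By (4), each of the $O((\log n)^3)$ counts is less than half its mean with probability $\exp(-\Omega(n/(\log n)^8))$. ∎

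*Proof of Claim 3.* The conditioning determines $x=x_{t-1}$ and reveals no edge meeting $S_t$. Distinct pairs of $S_t$ are coloured using disjoint sets of potential edges, and so independently. Write $N=N(x)$, $b_h=b_h(x)$ and $m=\Delta M(x)$, and put
$$y=\min\{1,\sqrt{qN}\},\qquad\rho=\sqrt{1+6qN+m^2}.$$
Since $\gamma\sqrt{qN}\le m\le qN$, we have $\gamma\le y$.

Choose $i$ and $j$ with $b_i$ largest and $b_j$ smallest, so that $b_i-b_j=m>0$, and let
$$Z=\mu_i(x_t)-\mu_j(x_t).$$
We first estimate $\mathbb EZ$. Consider a pair $\{v,v'\}$ with $v\in V_i$ and $v'\in V_h$. Each coloured vertex contributes one Bernoulli variable with a plus sign, and one with a minus sign, to $\lambda(v,x)-\lambda(v',x)$. So this difference has the form considered in Lemma 3, and its mean is $b_i-b_h\in[0,m]$. Hence $\mathbb Ex_t(v)\ge(b_i-b_h)/\rho$. In the same way, if $v\in V_j$ and $v'\in V_h$ then $-\mathbb Ex_t(v)\ge(b_h-b_j)/\rho$. Pairs inside a class contribute nothing to $Z$, so fairness gives
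$$\mathbb EZ\ge\sum_h s\pi_h\,\frac{\pi_i(b_i-b_h)+\pi_j(b_h-b_j)}{\rho}\ge\frac{csm}{\rho}.$$
The ratio $m/\rho$ increases with $m$, and $m\ge\gamma\sqrt{qN}$. Therefore
$$\mathbb EZ\ge cs\,\frac{\gamma\sqrt{qN}}{\sqrt{1+7qN}}\ge\frac{cs\gamma y}{\sqrt8}\ge0.35\,cs\gamma y .$$

A pair is coloured only if one of its $2N$ potential edges to coloured vertices is present. This has probability at most $\min\{1,2qN\}\le2y^2$. Each pair contributes between $-2$ and $2$ to $Z$, so $\operatorname{var}Z\le8sy^2$. Apply (3) with $K=4$ and $a=cs\gamma y/10\le sy^2/10$. We obtain
$$\mathbb P(Z\le cs\gamma y/4)\le\exp\Bigl(-\frac{a^2}{17sy^2}\Bigr)=\exp\Bigl(-\frac{c^2s\gamma^2}{1700}\Bigr)\le n^{-50}.$$
The number of coloured pairs has mean and variance at most $2sy^2$. By (3), it exceeds $4sy^2$ with probability at most $\exp(-3sy^2/4)$, which is at most $n^{-50}$ because $y\ge\gamma$.

So with probability at least $1-n^{-20}$,
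$$M(x_t)\ge Z\ge cs\gamma y/4\qquad\text{and}\qquad N(x_t)\le8sy^2 .$$
It follows that
$$\frac{\Delta M(x_t)}{\sqrt{qN(x_t)}}\ge\frac{c\gamma_0\sqrt s}{4\sqrt8}\,\gamma\ge\frac{c\gamma_0\sqrt s}{12}\,\gamma .$$
If $\gamma=1$ then $y=1$, and so $M(x_t)\ge cs/4$. ∎

We note finally that the degenerate case $k=1$ causes no difficulty under (1). There $d\ge7000\log n$, which is enough for (6) and for the bound $\tau>2D$. So with probability $1-O(n^{-10})$, the first call to Algorithm S reports that $V$ is a class.

## References

[1] E. Abbe and C. Sandon, Recovering communities in the general stochastic block model without knowing the parameters, arXiv:1506.03729.

[2] N. Alon and J. Spencer, *The Probabilistic Method*, second edition, Wiley, 2000.

[3] B. Bollobás and A. D. Scott, Max Cut for random graphs with a planted partition, *Combinatorics, Probability and Computing* **13** (2004), 451–474.

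[4] R. B. Boppana, Eigenvalues and graph bisection: an average-case analysis, *in* Proc. 28th FOCS, 1987, 280–285.

[5] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[6] V. Cohen-Addad, A. Epasto, H. Kaplan, H. Komlós and S. Lattanzi, An efficient private algorithm for community detection, arXiv:2606.14540.

[7] V. Cohen-Addad, F. Mallmann-Trenn and D. Saulpic, Community recovery in the degree-heterogeneous stochastic block model, *in* Proc. 35th COLT, PMLR **178** (2022), 1662–1692.

[8] A. Condon and R. M. Karp, Algorithms for graph partitioning on the planted partition model, *Random Structures and Algorithms* **18** (2001), 116–140.

[9] U. Feige and J. Kilian, Heuristics for semirandom graph problems, *J. Comput. System Sci.* **63** (2001), 639–671.

[10] V. Feldman, W. Perkins and S. Vempala, Subsampled power iteration: a unified algorithm for block models and planted CSP's, arXiv:1407.2774.

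[11] M. R. Garey, D. S. Johnson and L. Stockmeyer, Some simplified NP-complete graph problems, *Theoret. Comput. Sci.* **1** (1976), 237–267.

[12] F. McSherry, Spectral partitioning of random graphs, *in* Proc. 42nd FOCS, 2001, 529–537.

[13] E. Mossel, J. Neeman and A. Sly, A proof of the block model threshold conjecture, arXiv:1311.4115.

[14] V. Vu, A simple SVD algorithm for finding hidden partitions, arXiv:1404.3918.

[15] P. Wang, Z. Zhou and A. M.-C. So, Non-convex exact community recovery in stochastic block model, arXiv:2006.15843.
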